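\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\gcode}{g_{\mathrm{code}}}
\newcommand{\ggraph}{g_{\mathrm{graph}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pa}{par}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Facets of Codeword Polytopes]{The Maximal Number of Facets of Binary Codeword Polytopes, up to an Exponential Factor}
\author{Claude}
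\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many facets an $n$-dimensional 0/1 polytope can have if its vertices form a linear code. The number is at most $2n+2^{1-n/6}\,n!$. For every sufficiently large $n$ we construct an example with at least $n!/(2\cdot 10^5)^n$ facets. It is the marginal polytope of a binary hierarchical model with interactions of order at most two, and also the cut polytope of a graph with $n$ edges. Compared with arbitrary 0/1 polytopes, linearity therefore costs an exponential factor in the maximal number of facets, and no more.
\end{abstract}

\maketitle

\section{Introduction}

The marginal polytope of a binary hierarchical model can be written as a codeword polytope, the convex hull of a binary linear code. Starting from this fact, Kahle, Wenzel, and Ay \cite{KWA} classified the full dimensional codeword polytopes, listed face numbers of small examples, and proved that these polytopes are rare among all 0/1 polytopes. Here we ask how far the group structure restricts their number of facets. In statistics, the facets correspond to the maximal proper supports in the closure of the model. In coding theory, they are the constraints of the linear program for exact decoding \cite{FWK}.

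For arbitrary 0/1 polytopes of dimension $n$, the maximal number $g(n)$ of facets is now well understood. Fleiner, Kaibel, and Rote \cite{FKR} proved $g(n)\le 30(n-2)!$ for large $n$. Ziegler \cite{Zie} proposed random polytopes and cut polytopes as candidates for a superexponential lower bound. Such a bound was obtained from random polytopes by B\'ar\'any and P\'or \cite{BP}, and improved in \cite{GGM,Fri} to $(cn)^{n/2}$. Recently, Castillo and Ferroni \cite{CF} showed
\begin{equation}\label{eq:CF}
 g(n)\ge (n-\lceil 2\log_2 n\rceil-1)! \qquad (n\ge 10).
\end{equation}
None of these constructions is required to produce a linear code.

Let $\gcode(n)$ be the corresponding maximum for codeword polytopes, and $\ggraph(n)$ the maximum for marginal polytopes of binary graph models. We prove that, for all sufficiently large $n$,
\[
 \frac{n!}{(2\cdot 10^5)^n}\;\le\; \ggraph(n)\;\le\;\gcode(n)\;\le\; 2n+2^{1-n/6}\,n! .
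\]
Thus \eqref{eq:CF} is out of reach for linear codes, while pair interactions already come within an exponential factor of it. We know of no earlier lower bound of the form $c^n n!$ for codeword polytopes, and of no earlier exponential separation from $g(n)$. Our graphs are sparse, and we make no claim about complete graphs.

The upper bound refines a volume argument of B\'ar\'any, see \cite[Section 2.2]{Zie}. In the lower bound, as in \cite{CF}, the source of the factorial is permutohedral. We use the chains that appear in Lov\'asz's extension of a submodular function \cite{Lov}, together with the Cayley embedding \cite{HRS} and standard binary adders. The main difficulty is that the adders occupy a constant fraction of the coordinates. Prescribing their coefficients would lose a factor $n^{\Omega(n)}$. Our construction lets these coefficients vary too.

In Section \ref{sec:prelim} we fix the notation and give a criterion that produces facets. Section \ref{sec:upper} contains the upper bound. The graphs are defined in Section \ref{sec:graphs}, and their ground states are studied in Section \ref{sec:ground}. In Section \ref{sec:count} we generate the facets recursively and count them.

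\section{Preliminaries}\label{sec:prelim}

\subsection{Codeword Polytopes and Graph Models}
We write $\oplus$ for addition modulo 2, and $\abs{y}$ for the number of ones in a 0/1 vector $y$.

\begin{defn}
A \emph{codeword polytope of dimension $n$} is a polytope $P=\conv(C)$ with $\dim P=n$, where $C$ is a subgroup of $(\set{0,1}^n,\oplus)$.
\end{defn}

These are the polytopes classified in \cite{KWA}. For a simple graph $G=(V,E)$, let $\cA_G$ consist of the singletons and the edges of $G$. We call its elements the \emph{coordinates} of $G$, and abbreviate $\set{v}$ by $v$ and $\set{u,v}$ by $uv$. The polytope
\[
 \cF_G=\conv\Bigl\{\bigl(\textstyle\bigoplus_{v\in A}x_v\bigr)_{A\in\cA_G} : x\in\set{0,1}^V\Bigr\}
\]
is a codeword polytope of dimension $\abs{V}+\abs{E}$. It represents the marginal polytope of the graph model of $G$, and it equals the cut polytope of the cone over $G$ \cite{DL,KWA}. By definition, $\ggraph(n)$ is the largest number of facets of $\cF_G$ subject to $\abs V+\abs E=n$.

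Put $x^A=\prod_{v\in A}x_v$ and $\mu(x)=(x^A)_{A\in\cA_G}$. Since $x_u\oplus x_v=x_u+x_v-2x_ux_v$, the polytope $\cF_G$ is affinely equivalent to the moment polytope
\[
 P_G=\conv\set{\mu(x):x\in\set{0,1}^V}.
\]
A vector $w\in\R^{\cA_G}$ is a \emph{potential}, and $H_w(x)=\langle w,\mu(x)\rangle$ is its \emph{energy}. Polynomials in $x$ are always reduced by $x_v^2=x_v$.

\subsection{Boundary Conditions and Facets}

\begin{defn}
A \emph{boundary condition} $\beta$ prescribes values $\xi_\beta(v)\in\set{0,1}$ on a set $\Lambda_\beta\subseteq V$. A \emph{ground state} of $w$ under $\beta$ minimizes $H_w$ among the configurations that satisfy $\beta$.

Given a finite family $\cB$ of boundary conditions, let $T(w)$ be the span of all vectors $\mu(x)-\mu(x')$, where $x$ and $x'$ are ground states under the same $\beta\in\cB$. Then $T(w)\subseteq w^\perp$. We call $w\neq0$ \emph{rigid} if $T(w)=w^\perp$.
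\end{defn}

Let $G^+$ arise from $G$ by adding a clique of new vertices $z_\beta$, $\beta\in\cB$, and joining $z_\beta$ to all vertices of $\Lambda_\beta$. With $\Lambda=\bigcup_\beta\Lambda_\beta$, this adds at most
\begin{equation}\label{eq:extra}
 \abs{\cB}\,(\abs{\cB}+\abs{\Lambda})
\end{equation}
coordinates. The next statement is a form of the Cayley embedding.

\begin{prop}\label{prop:cayley}
Suppose that $\cB$ contains the empty boundary condition. If $\mathcal W$ is a set of pairwise linearly independent rigid potentials, then $P_{G^+}$ has at least $\abs{\mathcal W}$ facets.
\end{prop}

\begin{proof}
The nonnegative function
\[
 \Bigl(1-\sum_\beta x_{z_\beta}\Bigr)^2+\sum_\beta\sum_{v\in\Lambda_\beta}x_{z_\beta}\,(x_v-\xi_\beta(v))^2
\]
is affine in the moments of $G^+$, so its zeros define a face $\Phi$. The vertices of $\Phi$ are indexed by the pairs $(\beta,x)$ in which $x\in\set{0,1}^V$ satisfies $\beta$. On these vertices every new monomial depends only on $\beta$. Hence the affine functions on $\Phi$ are exactly the functions $(\beta,x)\mapsto H_{w'}(x)+c_\beta$.

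For $w\in\mathcal W$, let $m_\beta$ be the energy of the ground states under $\beta$. The function $\psi_w(\beta,x)=H_w(x)-m_\beta$ is nonnegative. It is not identically zero, because $H_w$ is not constant under the empty condition. If $H_{w'}+c_\beta$ vanishes at all zeros of $\psi_w$, then $w'\perp T(w)$. Thus $w'=\alpha w$ for some $\alpha$, and then $c_\beta=-\alpha m_\beta$. Therefore $\psi_w$ defines a facet of $\Phi$.

This facet determines the ground states, hence $T(w)$, hence the line $\R w$. So $\Phi$ has at least $\abs{\mathcal W}$ facets. Each of them is the intersection of $\Phi$ with a facet of $P_{G^+}$, and the claim follows.
\end{proof}

\section{An Upper Bound for Linear Codes}\label{sec:upper}

Let $\rho$ be the redundancy of the code. We give two estimates, one effective for large $\rho$ and one for small $\rho$.

\begin{thm}\label{thm:upper}
Let $P=\conv(C)$ be a codeword polytope of dimension $n$, with $\abs C=2^{n-\rho}$. Then its number $f$ of facets satisfies
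\[
 f\le 2n+2^{1-\rho}\,n!\qquad\text{and}\qquad f\le 2n+n!\,\Pr\Bigl[\sum_{i=1}^n\zeta_i\le 2\rho\Bigr],
\]
where the $\zeta_i$ are independent and uniform on $[0,1]$. In particular, $f\le 2n+2^{1-n/6}\,n!$.
\end{thm}

\begin{proof}
For $\rho=0$ the polytope is the cube, so let $\rho\ge1$. At most $2n$ facets of $P$ lie in facets of $[0,1]^n$. Let $F$ be any other facet. The hyperplane of $F$ does not support the cube. Hence there is an affine function $\varphi_F$ which equals $1$ on $F$, is at least $1$ on $P$, and has minimum $0$ on the cube. Let $N_F$ be the face of the cube on which it vanishes, and put $K_F=\conv(F\cup N_F)$.

For another such facet $F'$, we have $\varphi_F\le\varphi_{F'}$ on $F$ and on $N_F$, and therefore on $K_F$. By symmetry, $K_F\cap K_{F'}\subseteq\set{\varphi_F=\varphi_{F'}}$. Thus the sets $K_F$ have pairwise intersections of volume zero. Fix a vertex $v$ of $N_F$.

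\textbf{First estimate.} Choose affinely independent codewords $x_1,\dots,x_n$ in $F$. The integer matrix with columns $x_2-x_1,\dots,x_n-x_1,v-x_1$ is invertible. Modulo 2, its first $n-1$ columns are codewords, so its rank modulo 2 is at most $n-\rho+1$. By the Smith normal form, its determinant is divisible by $2^{\rho-1}$. Hence $\vol K_F\ge 2^{\rho-1}/n!$. Summing over $F$ gives the first inequality.

\textbf{Second estimate.} On the cube we have $\varphi_F(x)=\sum_i a_i\abs{x_i-v_i}$ with $a_i\ge 0$. Put $Z=\set{i:a_i=0}$. Given a vertex $x$ of $F$, let $x'$ be a vertex of $F$ that agrees with $x$ outside $Z$ and, subject to this, is closest to $v$.

We claim that $\abs{x'\oplus v}\le\rho$. Otherwise, by counting dimensions, the support of $x'\oplus v$ contains the support of a nonzero codeword $c$. Then $1\le\varphi_F(x'\oplus c)\le\varphi_F(x')=1$. So $c$ is supported in $Z$, and $x'\oplus c$ contradicts the choice of $x'$.

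The points $v$, $v\oplus e_i$ for $i\in Z$, and all the points $x'$ lie in $K_F$, at $\ell_1$-distance at most $\rho$ from $v$. Their affine hull contains $v$ and $F$, so it is $\R^n$. Their convex hull therefore contains a lattice simplex of volume at least $1/n!$, and this simplex lies in
\[
 \Bigl\{x\in[0,1]^n:\sum_i\min(x_i,1-x_i)\le\rho\Bigr\}.
\]
The volume of this set is $\Pr[\sum_i\zeta_i\le2\rho]$, which proves the second inequality.

If $\rho\ge n/6$, the last assertion follows from the first inequality. If $\rho<n/6$, we use $\mathbb E\,e^{1-2\zeta_i}=\sinh 1$ and Markov's inequality:
\[
 \Pr\Bigl[\sum_i\zeta_i\le n/3\Bigr]\le (e^{-1/3}\sinh 1)^n<0.85^n<2^{-n/6}.\qedhere
\]
\end{proof}

\section{A Family of Graph Models}\label{sec:graphs}

The following example shows where the factorial comes from.

\begin{exmp}\label{ex:chain}
Let $i_1,\dots,i_q$ be an ordering of a finite set, and consider the function
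\[
 y\mapsto\sum_{t=1}^q(2t-1)\,y_{i_t}-\abs y^2.
\]
At the indicator vector of $\set{i_{t_1},\dots,i_{t_j}}$, with $t_1<\dots<t_j$, its value is $2\sum_{a=1}^j(t_a-a)$. This is $0$ for the initial segments of the ordering, and at least $2$ for all other sets. So each of the $q!$ orderings has its own chain of minimizers, and the ties along the chain determine the $q$ linear coefficients.
\end{exmp}

We will compute $\abs y$ with a sparse graph, called a counter. A counter can determine many sets of $q$ coefficients, one for each of several boundary conditions. In particular, it can determine all coefficients of a counter with twice as many inputs. We iterate this, so that only polylogarithmically many coefficients have to be prescribed.

\subsection{Counters}

\begin{prop}\label{prop:counter}
For each $q\ge1$ there is a polynomial $p$ of degree at most two, without constant term, in at most $3q-2$ binary variables, with the following properties.
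\begin{enumerate}[(i)]
\item The values of $p$ are nonnegative integers. Among the variables there are $q$ \emph{inputs}, and \emph{outputs} $u_j$ for $0\le j\le\log_2q$. Each assignment $y$ of the inputs extends to exactly one zero of $p$, and this zero satisfies $\sum_j2^jx_{u_j}=\abs y$.
\item Each variable shares a monomial with at most $8$ others. The linear coefficients lie in $\set{0,\dots,5}$ and the quadratic ones in $\set{-4,\dots,4}$.
\end{enumerate}
\end{prop}

\begin{proof}
Place the inputs in column $0$, and process the columns in increasing order. While column $j$ holds more than one variable, remove three of them, or two if only two are left. Replace them by a new variable $a$ in column $j$ and a new variable $b$ in column $j+1$. Add the term $(\Sigma-a-2b)^2$ to $p$, where $\Sigma$ is the sum of the removed variables. The variable that remains in column $j$ is $u_j$.

A term vanishes exactly if $a,b$ are the binary digits of $\Sigma$, which gives (i). Column $j$ starts with $\lfloor q/2^j\rfloor$ variables and produces $\lfloor q/2^{j+1}\rfloor$ terms. So there are at most $q-1$ terms, and at most $q+2(q-1)$ variables.

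Each variable is created at most once and removed at most once. No two variables occur together in two terms, since $a$ and $b$ go to different columns. Expanding the squares gives (ii).
\end{proof}

For $q=1$ we have $p=0$, and the input is also the output.

\subsection{Levels}
Fix an integer $m\ge4$ and put
\begin{gather*}
 L=\lfloor\log_2m\rfloor,\qquad m_\ell=\lfloor m/2^\ell\rfloor,\qquad s=71,\\
 D=6s+\tbinom s2=2911,\qquad Q=16Dm^3.
\end{gather*}
For $0\le\ell\le L$, take disjoint counters $p_\ell$, with input sets $Y_\ell$ of size $m_\ell$ and outputs $u_{\ell,j}$. Put $U_\ell=\sum_j2^jx_{u_{\ell,j}}$. The last counter has a single variable $y_*$, and we set $V_L=Y_L=\set{y_*}$.

Now let $\ell<L$. Join two variables of $p_\ell$ if they share a monomial. This graph has maximum degree at most $8$, and at most $6m_{\ell+1}+1$ vertices. Color it greedily with $s$ colors, so that vertices at distance at most two get different colors and no color is used more than $m_{\ell+1}$ times. This is possible, since at each step the first rule excludes at most $64$ colors and the second at most $6$.

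Fill each color class up to size $m_{\ell+1}$ with new vertices $v$, adding the term $x_v$ to $p_\ell$ for each of them. Property (i) and the coefficient bounds in (ii) are preserved. The edges between two color classes form a matching. Complete it to a perfect matching, where the new edges have coefficient $0$ in $p_\ell$. The resulting vertex set is the \emph{level} $V_\ell$.

For each color $c$, label the vertices of that color as $v(c,i)$ with $i\in Y_{\ell+1}$. Join $v=v(c,i)$ to its \emph{parent} $\pa(v)=i$. Also join it to four new \emph{control} vertices $h_{\ell,c,1},\dots,h_{\ell,c,4}$, which are shared by the whole color class.

Let $\cC_\ell$ consist of the vertices of $V_\ell$, the matching edges, and the edges from $V_\ell$ to parents and controls. Then
\[
 \abs{\cC_\ell}=D\,m_{\ell+1},
\]
and every element of $\cC_\ell$ contains a vertex of $V_\ell$. We put $\cC_L=\emptyset$. On $\cC_\ell$, a \emph{reference potential} $w^0$ is defined by the energy
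\begin{equation}\label{eq:level}
 Q^{2\ell}p_\ell(x)+Q^{2\ell+1}\sum_{v\in V_\ell}x_v\,\sigma_v(x),\qquad
 \sigma_v(x)=6-5x_{\pa(v)}-2\sum_{j=1}^4x_{h_{\ell,c,j}},
\end{equation}
where $c$ is the color of $v$. Table \ref{tab:sigma} lists the values of $\sigma_v$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
controls equal to $1$ & 0 & 1 & 2 & 3 & 4\\
\hline
$x_{\pa(v)}=0$ & $6$ & $4$ & $2$ & $0$ & $-2$\\
$x_{\pa(v)}=1$ & $1$ & $-1$ & $-3$ & $-5$ & $-7$\\
\hline
\end{tabular}
\caption{The values of $\sigma_v$.}\label{tab:sigma}
\end{table}

A \emph{setting} $\theta$ of level $\ell$ specifies, for each color $c$, the set $S_c\subseteq\set{1,2,3,4}$ of controls with value $1$. We use only the following $D$ settings, in which all sets not mentioned are empty:
\begin{enumerate}[(a)]
\item $S_c=\set{1,2,3,4}$ for one color $c$;
\item $S_c$ is one of $\set1,\set2,\set3,\set4,\set{1,2}$ for one color $c$;
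\item $S_c=\set1$ and $S_{c'}=\set{1,2,3,4}$ for one pair $c<c'$.
\end{enumerate}
The \emph{response} to $\theta$ and $y\in\set{0,1}^{Y_{\ell+1}}$ is the configuration on $V_\ell$ in which $x_{v(c,i)}$ equals $0$ if $S_c=\emptyset$, equals $y_i$ if $\abs{S_c}\in\set{1,2}$, and equals $1$ if $\abs{S_c}=4$.

At most one color class depends on $y$, and it contains no edge. So for any potential $w$, the response satisfies
\begin{equation}\label{eq:forms}
 \sum_{A\in\cC_\ell}w_Ax^A=\mathrm{const}+\sum_{i\in Y_{\ell+1}}\lambda_{\theta,i}(w)\,y_i
\end{equation}
with linear forms $\lambda_{\theta,i}$. Write $v=v(c,i)$ and $h_j=h_{\ell,c,j}$. In case (c), let $v'=v(c',i)$, and let $v''$ be the neighbor of $v$ that has color $c'$ in $V_\ell$. In the three cases, $\lambda_{\theta,i}(w)$ equals
\[
 \text{(a) } w_{iv},\qquad
 \text{(b) } w_{iv}+w_v+\sum_{j\in S_c}w_{vh_j},\qquad
 \text{(c) } w_{iv}+w_v+w_{vh_1}+w_{vv''}+w_{iv'} .
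\]

\begin{prop}\label{prop:basis}
Let $\ell<L$.
\begin{enumerate}[(i)]
\item The $Dm_{\ell+1}$ forms $\lambda_{\theta,i}$ are a basis of the dual of $\R^{\cC_\ell}$. If all of them have absolute value at most $\delta$ at $w$, then $\abs{w_A}\le8\delta$ for all $A\in\cC_\ell$.
\item For fixed $\theta$, the numbers $\lambda_{\theta,i}(w^0)$ take at most $14$ values. These are integers of absolute value at most $7Q^{2\ell+1}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The forms (a) give $\abs{w_{iv}}\le\delta$. Subtracting them from the forms (b) bounds the numbers $b_j=w_v+w_{vh_j}$ and $b_{12}=w_v+w_{vh_1}+w_{vh_2}$ by $2\delta$. Hence $w_v=b_1+b_2-b_{12}$ is bounded by $6\delta$, and $w_{vh_j}=b_j-w_v$ by $8\delta$. Finally, $w_{vv''}$ is a form (c) minus a form (b) minus a form (a). This proves the estimate. Taking $\delta=0$ shows that the forms span, and their number equals $\abs{\cC_\ell}$.

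(ii) We have $\lambda_{\theta,i}(w^0)=aQ^{2\ell+1}+bQ^{2\ell}$. Here $a\in\set{-1,-3,-5,-6}$ depends only on $\theta$. The number $b$ is a sum of at most one linear and at most one quadratic coefficient of $p_\ell$, so $b\in\set{-4,\dots,9}$.
\end{proof}

\subsection{Auxiliary Vertices}
A \emph{trial} is a triple $\tau=(\ell,\theta,o)$, where $\ell<L$, $\theta$ is a setting of level $\ell$, and $o$ is one of the values $\lambda_{\theta,i}(w^0)$. Put
\[
 I_\tau=\set{i\in Y_{\ell+1}:\lambda_{\theta,i}(w^0)=o},\qquad
 I_\tau^-=\set{i\in Y_{\ell+1}:\lambda_{\theta,i}(w^0)<o}.
\]
For each trial, add a \emph{switch} vertex $a_\tau$ and join it to the outputs of level $\ell+1$.

For $1\le\ell\le L$, add a \emph{register}. This is a clique of vertices $d_{\ell,j}$, $0\le j\le\log_2m_\ell$, each joined to all outputs of level $\ell$. Put $R_\ell=\sum_j2^jx_{d_{\ell,j}}$. Note that $R_\ell,U_\ell<m$ for $\ell\ge1$.

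We extend $w^0$ by adding to its energy the terms
\begin{equation}\label{eq:aux}
 \sum_{\ell=1}^LQ^{-\ell}(R_\ell^2-2R_\ell U_\ell)\;-\sum_{\tau=(\ell,\theta,o)}o\,x_{a_\tau}U_{\ell+1}.
\end{equation}
Let $V_*$ consist of $y_*$ and all control, switch, and register vertices. Let $\cC_*$ consist of the vertices of $V_*$ and the edges just introduced. Every element of $\cC_*$ contains a vertex of $V_*$. For $A\in\cC_*$, the number $w^0_A$ is an integer multiple of $Q^{-L}$ with $\abs{w^0_A}\le Q^{2L}$. In particular, $w^0_{y_*}=0$.

The last vertices serve to determine these coefficients. Let $B$ be the least integer with $2^B>2Q^{3L}$. Add a set $\Omega$ of \emph{ruler} vertices $r_t,r_t',r_t''$, $0\le t<B$, with values
\[
 \nu(r_t)=2^tQ^{-L},\qquad \nu(r_t')=\nu(r_t'')=-2^tQ^{-L}.
\]
Join every $r\in\Omega$ to every $v\in V_*$, and put $w^0_{rv}=\nu(r)$ and $w^0_r=-\nu(r)$. Every integer multiple of $Q^{-L}$ of absolute value at most $2Q^{2L}$ has the form $\nu(J)=\sum_{r\in J}\nu(r)$ with $J\subseteq\Omega$.

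This completes the graph $G=G_m$ and the potential $w^0$.

\subsection{The Boundary Conditions}\label{sec:bc}
The family $\cB$ consists of the empty condition and conditions of two further kinds.

\paragraph{Trials.}
For $\tau=(\ell,\theta,o)$, the condition $\beta_\tau$ fixes all of $V_*\cup\Omega$, except for the register of level $\ell+1$ and, if $\ell+1=L$, the vertex $y_*$. The controls of level $\ell$ are set according to $\theta$. If $\ell+1<L$, then controls $1,2,3$ of each color of level $\ell+1$ are set to $1$. The switch $a_\tau$ is set to $1$. All other fixed vertices are set to $0$.

\paragraph{Calibrations.}
Write $[v\,|\,J]$ for the condition that sets the vertices of $J$ to $1$, leaves $v$ free, and sets all other vertices of $V_*\cup\Omega$ to $0$. We include:
\begin{enumerate}[(C1)]
\item $[r\,|\,\set v]$ for all $r\in\Omega$ and $v\in V_*$;
\item $[y_*\,|\,J]$ for $J=\emptyset$ and for all sets $\set{r_t,r_t'}$, $\set{r_t,r_t''}$, and $\set{r_{t+1},r_t',r_t''}$;
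\item for each $v\in V_*$, one condition $[v\,|\,J]$ with $J\subseteq\Omega$ and $\nu(J)=-w^0_v$;
\item for each edge of $\cC_*$, written as $vu$ with $v$ a switch or register vertex, one condition $[v\,|\,J\cup\set u]$ with $J\subseteq\Omega$ and $\nu(J)=-w^0_v-w^0_{vu}$.
\end{enumerate}

There are $O(L)$ trials, and $B=O(L^2)$. The sets $V_*$ and $\Omega$ and the set of all outputs each have size $O(L^2)$, and no other vertex is ever fixed. Hence $\abs\cB=O(L^4)$. By \eqref{eq:extra}, the number of coordinates of $G_m^+$ is
\begin{equation}\label{eq:dim}
 DM+O(L^8),\qquad\text{where}\quad M=m_1+\dots+m_L,\quad m-L-2\le M\le m .
\end{equation}

\section{Ground States}\label{sec:ground}

\begin{defn}
A potential $w$ is \emph{admissible} if it agrees with $w^0$ outside $\cC_0\cup\dots\cup\cC_{L-1}$ and satisfies
\begin{equation}\label{eq:adm}
 \sum_{A\in\cC_\ell}\abs{w_A-w^0_A}\le\frac{Q^{-\ell}}{4m}\qquad(0\le\ell<L).
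\end{equation}
\end{defn}

Throughout this section, $w$ is admissible. In particular, $\sum_A\abs{w_A-w_A^0}\le1$.

\begin{prop}\label{prop:force}
Let $x$ be a ground state under some boundary condition, and let $v\in V_\ell$, $\ell<L$, be a vertex which this condition does not fix. Then $x_v=0$ if $\sigma_v(x)>0$, and $x_v=1$ if $\sigma_v(x)<0$.
\end{prop}

\begin{proof}
Changing $x_v$ from $0$ to $1$ changes the energy by $Q^{2\ell+1}\sigma_v(x)$ plus a remainder. We bound the contributions to the remainder in absolute value.
\begin{itemize}
\item The counter $p_\ell$ contributes at most $(5+8\cdot4)Q^{2\ell}$.
\item The vertices with parent $v$ contribute at most $5sQ^{2\ell-1}\le Q^{2\ell}$.
\item The at most $14D$ switches adjacent to $v$ contribute at most $14D\cdot7mQ^{2\ell-1}\le Q^{2\ell}$.
\item The register contributes at most $2m^2/Q\le 1$, and $w-w^0$ contributes at most $1$.
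\end{itemize}
The remainder is thus at most $41Q^{2\ell}<Q^{2\ell+1}$. Since $\sigma_v(x)$ is an integer, the claim follows.
\end{proof}

\begin{prop}\label{prop:calib}
If $w'\perp T(w)$, then there is $\alpha\in\R$ such that $w'-\alpha w$ is supported on $\cC_0\cup\dots\cup\cC_{L-1}$.
\end{prop}

\begin{proof}
Consider a ground state under a calibration $[v\,|\,J]$. We show that it vanishes on all vertices of $V_0,\dots,V_{L-1}$ that are not fixed. If no control has value $1$, this follows from Proposition \ref{prop:force} and the first column of Table \ref{tab:sigma}. Otherwise we are in case (C1) or (C3). Then exactly one control has value $1$, we have $x_{y_*}=0$, and no vertex of $V_0,\dots,V_{L-1}$ is fixed. The claim follows by downward induction on the level, since $\sigma\ge4$ at a vertex whose parent has value $0$.

Thus the only possible ground states are the indicator vectors of $J$ and $J\cup\set v$. Their energies differ by $w_v+\sum_{u\in J}w_{uv}$. This sum involves only coordinates on which $w=w^0$, and it is zero by the choice of the calibrations. So both are ground states, and
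\[
 w'_v+\sum_{u\in J}w'_{uv}=0 .
\]
By (C1), the number $\nu'(r)=w'_{rv}=-w'_r$ does not depend on $v\in V_*$. By (C2), we have $w'_{y_*}=0$, $\nu'(r_t')=\nu'(r_t'')=-\nu'(r_t)$, and $\nu'(r_{t+1})=2\nu'(r_t)$. Hence $\nu'=\alpha\nu$ for some $\alpha$. Now (C3) and (C4) give $w'_A=\alpha w^0_A$ for all $A\in\cC_*$.
\end{proof}

Next, fix a trial $\tau=(\ell,\theta,o)$ and put $\varepsilon=Q^{-\ell-1}$. For $y\in\set{0,1}^{Y_{\ell+1}}$, let $x(y)$ be the following configuration satisfying $\beta_\tau$. On $V_{\ell+1}$ it is the zero of $p_{\ell+1}$ with input $y$. On $V_\ell$ it is the response to $\theta$ and $y$. It vanishes on all other levels, and $R_{\ell+1}=\abs y$. Define
\[
 \eta(y)=\sum_{A\in\cC_{\ell+1}}(w_A-w^0_A)\,x(y)^A .
\]
The function $\eta$ depends on $w$ only through its restriction to $\cC_{\ell+1}$. By \eqref{eq:adm}, it satisfies
\begin{equation}\label{eq:eta}
 \abs{\eta(y)}\le\frac{\varepsilon}{4m}.
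\end{equation}

\begin{prop}\label{prop:reduce}
Every ground state under $\beta_\tau$ has the form $x(y)$. Up to a constant, $H_w(x(y))$ equals
\begin{equation}\label{eq:Psi}
 \Psi(y)=\sum_{i\in Y_{\ell+1}}\bigl(\lambda_{\theta,i}(w)-o\bigr)y_i-\varepsilon\abs y^2+\eta(y).
\end{equation}
\end{prop}

\begin{proof}
By Proposition \ref{prop:force} and Table \ref{tab:sigma}, a ground state vanishes on all levels other than $\ell$ and $\ell+1$. On $V_\ell$ it is the response to $\theta$ and to its own restriction $y$ to $Y_{\ell+1}$.

Consider all configurations that satisfy $\beta_\tau$ and have these two properties. If $\ell+1<L$, then $\sigma_v=0$ for $v\in V_{\ell+1}$, since the parent of $v$ has value $0$ and three of its controls have value $1$. By \eqref{eq:level}, \eqref{eq:forms}, and \eqref{eq:aux}, the energy is therefore a constant plus
\begin{multline*}
 Q^{2\ell+2}p_{\ell+1}(x)+\sum_i\lambda_{\theta,i}(w)y_i-oU_{\ell+1}\\
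 +\varepsilon(R_{\ell+1}^2-2R_{\ell+1}U_{\ell+1})+\sum_{A\in\cC_{\ell+1}}(w_A-w^0_A)x^A .
\end{multline*}
The same formula holds for $\ell+1=L$, where $p_L=0$.

By Proposition \ref{prop:basis}(ii), the sum of all terms after the first has absolute value at most $4mQ^{2\ell+1}+7mQ^{2\ell+1}+2$. This is less than $Q^{2\ell+2}/2$. Hence $p_{\ell+1}=0$ in every ground state, and so $U_{\ell+1}=\abs y$. The register term is then uniquely minimized by $R_{\ell+1}=\abs y$, with value $-\varepsilon\abs y^2$.
\end{proof}

\section{Counting Facets}\label{sec:count}

We now perturb $w^0$ level by level, starting with the smallest counter.

\begin{alg}\label{alg}\ \\
\textbf{Input:} An ordering of $I_\tau$ for every trial $\tau$.\\
\textbf{Initialization:} Put $w=w^0$ outside $\cC_0\cup\dots\cup\cC_{L-1}$.\\
\textbf{Step $\ell$, for $\ell=L-1,\dots,0$:} Put $\varepsilon=Q^{-\ell-1}$. For each trial $\tau=(\ell,\theta,o)$, let $i_1,\dots,i_q$ be the given ordering and let $k=\abs{I_\tau^-}$. For $0\le t\le q$, let $y^{(t)}$ be the indicator vector of $I_\tau^-\cup\set{i_1,\dots,i_t}$. Define $w$ on $\cC_\ell$ by the equations
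\begin{equation}\label{eq:alg}
 \lambda_{\theta,i_t}(w-w^0)=\varepsilon\bigl(2(k+t)-1\bigr)-\eta(y^{(t)})+\eta(y^{(t-1)})
\end{equation}
for all these trials and all $1\le t\le q$.
\end{alg}

The right-hand side of \eqref{eq:alg} is known from the preceding step. Each pair $(\theta,i)$ occurs in exactly one equation. So Proposition \ref{prop:basis}(i) shows that there is a unique solution.

\begin{prop}\label{prop:main}
Algorithm \ref{alg} returns an admissible and rigid potential. Different inputs give linearly independent potentials.
\end{prop}

\begin{proof}
\textbf{Admissibility.} Assume \eqref{eq:adm} for level $\ell+1$, which is trivial if $\ell+1=L$. Then \eqref{eq:eta} holds. Since $k+t\le m_{\ell+1}\le m/2$, equation \eqref{eq:alg} gives
\begin{equation}\label{eq:small}
 \abs{\lambda_{\theta,i}(w-w^0)}\le m\varepsilon\qquad\text{for all }\theta\text{ and }i.
\end{equation}
By Proposition \ref{prop:basis}(i),
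\[
 \sum_{A\in\cC_\ell}\abs{w_A-w^0_A}\le Dm_{\ell+1}\cdot8m\varepsilon\le4Dm^2Q^{-\ell-1}=\frac{Q^{-\ell}}{4m}.
\]

\textbf{Ground states.} We claim that the ground states under $\beta_\tau$ are exactly $x(y^{(0)}),\dots,x(y^{(q)})$. By Proposition \ref{prop:reduce}, we have to find the minimizers of $\Psi$.

Let $i\notin I_\tau$. Changing $y_i$ from $0$ to $1$ changes $\Psi$ by the nonzero integer $\lambda_{\theta,i}(w^0)-o$ plus an error. By \eqref{eq:eta} and \eqref{eq:small}, the error is at most $(2m+1)\varepsilon<1$ in absolute value. So every minimizer $y$ is the indicator vector of a set $I_\tau^-\cup\set{i_{t_1},\dots,i_{t_j}}$ with $t_1<\dots<t_j$.

Equation \eqref{eq:alg} says that $\Psi(y^{(t)})=\Psi(y^{(t-1)})$ for all $t$. If $\set{t_1,\dots,t_j}$ is not an initial segment, then the computation of Example \ref{ex:chain} gives
\[
 \Psi(y)-\Psi(y^{(0)})\ge2\varepsilon\sum_{a=1}^j(t_a-a)-(2j+2)\frac{\varepsilon}{4m}
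 \ge2\varepsilon-\frac{(m+2)\varepsilon}{4m}>0 .
\]
This proves the claim.

In particular, $w$ determines all the orderings. All outputs of the algorithm have the same nonzero coordinate $w_{r_0}$, so any two distinct ones are linearly independent.

\textbf{Rigidity.} Let $w'\perp T(w)$. Choose $\alpha$ as in Proposition \ref{prop:calib}, and put $w''=w'-\alpha w$. Then $w''\perp T(w)$ as well. Suppose that $w''\ne0$, and let $\ell$ be the largest level for which $w''$ is nonzero on $\cC_\ell$.

For a trial $\tau=(\ell,\theta,o)$, the configurations $x(y)$ vanish on $V_{\ell'}$ for all $\ell'<\ell$. So only the coordinates in $\cC_\ell$ contribute to $H_{w''}(x(y))$. By \eqref{eq:forms},
\[
 0=H_{w''}\bigl(x(y^{(t)})\bigr)-H_{w''}\bigl(x(y^{(t-1)})\bigr)=\lambda_{\theta,i_t}(w'').
\]
Thus all forms $\lambda_{\theta,i}$ of level $\ell$ vanish at $w''$. This contradicts Proposition \ref{prop:basis}(i). Hence $T(w)^\perp=\R w$.
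\end{proof}

We can now prove the lower bound.

\begin{thm}\label{thm:lower}
For every sufficiently large $n$ there is a graph $G=(V,E)$ with $\abs V+\abs E=n$ such that $\cF_G$ has at least
\[
 \frac{n!}{(2\cdot10^5)^n}
\]
facets. All but $O(\log^4n)$ vertices of $G$ have degree at most $146$.
\end{thm}

\begin{proof}
By Propositions \ref{prop:cayley} and \ref{prop:main}, the polytope $P_{G_m^+}$ has at least $\prod_\tau\abs{I_\tau}!$ facets. For fixed $\ell$ and $\theta$, the sets $I_\tau$ partition $Y_{\ell+1}$ into at most $14$ parts. The multinomial theorem therefore gives
\[
 \prod_\tau\abs{I_\tau}!\;\ge\;\prod_{\ell=1}^L\Bigl(\frac{m_\ell!}{14^{m_\ell}}\Bigr)^{D}.
\]
Since $m_{\ell+1}\le m_\ell/2$, we have $\sum_{\ell\ge1}\ell m_\ell\le2M$. Expanding $(\sum_{\ell=1}^L2^{-\ell})^M\le1$ shows that
\[
 \frac{M!}{m_1!\cdots m_L!}\le\prod_{\ell=1}^L2^{\ell m_\ell}\le4^M .
\]
Moreover, $(DM)!\le D^{DM}(M!)^D$. So the number of facets is at least
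\[
 \frac{(DM)!}{(56D)^{DM}},\qquad\text{where}\quad 56D=163016 .
\]

Given a large $n$, by \eqref{eq:dim} we can choose $m$ such that $G_m^+$ has at most $n$ coordinates and $n-DM=O(\log^8n)$. Add isolated vertices until there are exactly $n$ coordinates. Each of them replaces the polytope by a prism over it, so the number of facets does not decrease. Finally,
\[
 (DM)!\ge \frac{n!}{n^{\,n-DM}}=n!\,e^{-o(n)},
\]
and the bound follows from $163016<2\cdot10^5$.

A vertex of a level that is not an output has $70$ neighbors in its level, one parent, and four controls, and it is the parent of at most $71$ vertices. Apart from these and the isolated vertices, the graph has only $O(L^4)$ vertices.
\end{proof}

Combining Theorems \ref{thm:upper} and \ref{thm:lower} with \eqref{eq:CF} and the upper bound of \cite{FKR}, we obtain the following.

\begin{cor}
Consider the following classes of $n$-dimensional polytopes: codeword polytopes, marginal polytopes of binary hierarchical models, and cut polytopes of simple graphs with $n$ edges. In each class, the maximal number of facets is
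\[
 n!\,2^{-\Theta(n)}=g(n)\,2^{-\Theta(n)}\qquad(n\to\infty).
\]
\end{cor}

\begin{proof}
Each class contains the polytopes of Theorem \ref{thm:lower}. Up to affine equivalence, each class consists of codeword polytopes; see \cite{KWA} for hierarchical models, and recall that the cuts of a graph form a linear code. Finally, $g(n)=n!\,e^{O(\log^2n)}$, with the error term allowed to be negative.
\end{proof}

\begin{rem}
The second estimate of Theorem \ref{thm:upper} also gives $f\le2n+(2\rho)^n$. So a family of codes with at least $c^nn!$ facets, for a fixed $c>0$, must have redundancy $\Omega(n)$. We have not optimized the constants in either theorem. Whether $(\gcode(n)/n!)^{1/n}$ converges, and whether graph models attain the same exponential rate as general linear codes, remains open.
\end{rem}

\end{document}
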